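# Limits of Redundancy for Latency and Information Freshness in Feedback-Free Multipath Communications with Exponential Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter with several paths and no feedback can send each frame on one path, on all of them, or according to any pattern in between. Chiariotti, Soret and Popovski computed the timing distributions of four fixed schemes. We bound what any other pattern can achieve, for independent First Come First Serve (FCFS) paths with exponential service and packets of a fixed size. Our main tool is an inequality for one queue: equally spaced arrivals minimize the *geometric* mean of the deadline violation probabilities. When the paths are error-free and one packet suffices to decode a frame, it follows that full replication is optimal at every latency percentile if it loads no path beyond $\rho^*\approx0.569$. On identical paths, once alternation itself reaches that load, it is optimal at every percentile among stable schemes that drop no frames. Between these regimes, with two identical paths, no scheme improves any percentile by more than 17%. We also give non-asymptotic lower bounds for coded transmission and for the tail of the Age of Information (AoI).

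## I. Introduction

Interactive video is judged by its late frames, so its requirements are usually stated as percentiles. Sending a frame over several paths protects it from a delay on any one of them. Without feedback, however, the extra copies cannot be withdrawn, and they delay the frames that follow.

Two metrics describe this trade-off. Latency is the time needed to deliver a frame, and the AoI is the time since the newest delivered frame was generated. Chiariotti, Soret and Popovski [1] analyzed latency and peak age for periodic frames on two exponential paths, and ranked alternating, replicated, split and coded transmission by their 99th percentiles. This leaves open whether a different pattern could do much better. A transmitter might duplicate only some frames, skip others, or pause to let the queues drain.

In this work, we prove lower bounds that cover all such patterns at a fixed packet size, on any number of exponential FCFS paths. The difficulty is that a frame misses its deadline with a probability that is a *product* over paths. A scheduler can pair the bad moments of one path with the good moments of another, so bounds on the average behavior of each path do not suffice. We instead bound the average logarithm of the violation probability, which adds across paths.

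The resulting latency bounds are attained, in explicit ranges of load, by the schemes of [1]. For the age, they leave a small gap. With periodic frames on $K$ identical error-free paths of rate $\mu$, no stable scheme that sends each frame once improves any AoI percentile of alternation by more than $1/(2K\mu)$.

Sec. II reviews earlier work and Sec. III gives the model. Sec. IV proves the single-path inequalities, and Sec. V applies them to multipath systems. Sec. VI evaluates the bounds and Sec. VII concludes.

## II. Related work

### A. Multipath communications with redundancy

The analysis of [1] was extended to general erasure codes and finite buffers in [2]. Both papers evaluate given schemes. Optimality results for redundancy, such as [3], usually allow unneeded copies to be cancelled. Without cancellation, Vulimiri et al. [4] found a threshold load below which two copies beat one for Poisson traffic. Their threshold compares two policies, whereas ours compares a policy with a whole class of feedback-free alternatives.

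### B. Queuing models

The closest results concern the principle that regular arrivals minimize delay. Hajek [5] proved it for the mean delay of an exponential server with arbitrary arrivals. Round robin was shown to be optimal in an increasing convex sense by Liu and Towsley [6], and convex-order bounds also underlie the asymptotic results of [7]. These orders do not compare percentiles, and they give no lower bound on a product of violation probabilities.

Our proof borrows three standard ideas: the matrix-geometric form of the queue length [8], entropy inequalities for monotone difference schemes [9], and the use of Jensen's inequality familiar from the Carleman–Knopp inequality. To our knowledge, the resulting inequalities are new.

### C. Age of Information

Fidler et al. [10] give upper bounds on the age tail of parallel systems under specific policies. They use the fact, which we also need, that the tail factorizes over independent paths. Rossi et al. [11] recently optimized the mean age under randomized splitting and duplication in networks with merging streams. Our age results are converses for the whole distribution.

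## III. System model

There are $K$ independent FCFS paths with infinite buffers, initially empty. All packets have the same size, and their service times on path $j$ are independent and exponential with rate $\mu_j$. We absorb the packet size into the rate, so our $\mu_j$ is $\mu_j/L$ in the notation of [1]. After service, a packet is erased independently with probability $\varepsilon_j<1$.

A *scheme* consists of generation times $0\le g_1<g_2<\cdots$ with $g_i/i\to\tau\in(0,\infty)$, and sets $S_i\subseteq\{1,\dots,K\}$. At time $g_i$, one packet of frame $i$ enters each path in $S_i$. An empty set means that the frame is dropped. We assume that the long-run packet rate $\lambda_j$ of each path exists, and write $\rho_j=\lambda_j/\mu_j$. The scheme is *stable* if every $\rho_j<1$.

Schemes are deterministic. Randomized schemes that are independent of the paths, and satisfy the hypotheses almost surely, are covered by conditioning and Fatou's lemma. *Alternation* and *replication* both have $g_i=i\tau$. The former uses one path per frame in cyclic order, and the latter uses all paths.

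Except in Sec. V-B, any one packet decodes its frame. This covers whole frames and the low-quality version of the coded scheme in [1].

Let $T_i$ be the latency of frame $i$, which is infinite if the frame is never decoded, and let $A(t)$ be the AoI. Let $\Delta_i$ be the time from $g_i$ until a newer frame is decoded. We study
$$P_{\rm lat}(y)=\liminf_{N}\frac1N\sum_{i\le N}\Pr(T_i>y),\qquad P_{\rm age}(x)=\liminf_{t}\frac1t\int_0^t\Pr(A(s)>x)\,ds,$$
and $P_{\rm peak}(x)$, defined like $P_{\rm lat}$ with $\Delta_i$ in place of $T_i$. We call $\Delta_i$ the *per-frame peak age*. It is the peak age of [1] when all frames are decoded in order. Otherwise it differs, because it also counts frames that are never displayed.

For $0<\rho<1$, let $\theta(\rho)$ be the root in $(0,1)$ of $\theta=1-e^{-\theta/\rho}$. Set $\theta(0)=1$ and $\theta(\rho)=0$ for $\rho\ge1$. The parameter $\sigma$ of [1] is $1-\theta$, and the steady-state latency of a $D/M/1$ queue is exponential with rate $\mu\theta(\rho)$. Define
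$$h(m)=1-e^{-m},\qquad \alpha(m)=\frac1{e^m-1},\qquad \Phi(\rho)=\rho\,\theta(\rho),$$
$$\gamma(\rho,x)=\begin{cases}\Phi(\rho)\,x^2/2,&\rho x\le1,\\ \theta(\rho)\left(x-\frac1{2\rho}\right),&\rho x\ge 1.\end{cases}$$

Both $\Phi$ and $\gamma(\cdot,x)$ are concave on $[0,1]$. To see this, put $m=\theta/\rho$, so that $\theta=h(m)$ and
$$\rho=\int_0^1(1-\theta)^t\,dt=\int_0^1e^{-mt}\,dt.$$
Thus $\theta$ is concave and decreasing in $\rho$, while $m$ is convex. Hence $\Phi$ and $\theta x-m/2$ are concave. The two branches of $\gamma$ differ by $\Phi(\rho)(x-1/\rho)^2/2$, so they join with equal slopes.

The function $\Phi=h(m)^2/m$ has a unique maximum, at $e^m=1+2m$. This gives
$$\rho^*=0.5693\ldots,\qquad \kappa=\Phi(\rho^*)=0.40726\ldots$$

## IV. Analysis: Single path

Consider one path with rate $\mu$ and deterministic arrivals $0\le a_1<a_2<\cdots$, where $a_n/n\to T\in(0,\infty)$. Let $\rho=1/(\mu T)$. If $D_n$ is the departure time of packet $n$, its *cumulative hazard* is
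$$H_n(t)=-\ln\Pr(D_n>t).$$
It vanishes up to $a_n$, and its slope lies in $[0,\mu]$. Let $n(s)$ be the first packet to arrive after time $s$.

**Theorem 1.** *For all $x,y>0$,*
$$\limsup_{N\to\infty}\frac1N\sum_{n\le N}H_n(a_n+y)\le\mu\theta(\rho)y,\tag{1}$$
$$\limsup_{t\to\infty}\frac1t\int_0^tH_{n(s)}(s+x)\,ds\le\gamma(\rho,\mu x).\tag{2}$$
*Both are equalities for $a_n=nT$.*

The equality cases follow from the $D/M/1$ distribution. To prove the inequalities, we rescale time so that $\mu=1$. Until Sec. IV-F, we assume that $T>1$ and that the queue is in steady state under a repeating pattern, with $a_{n+P}=a_n+PT$ for $n\in\mathbb Z$. We write $\langle\cdot\rangle$ for the average over $P$ consecutive indices, $\theta=\theta(1/T)$, and $m_0=\theta T$. Note that $h(m_0)=\theta$.

### A. Dynamics of the cumulative hazard

Put $u_n=e^{-H_n}$ and $\ell_n=H_{n-1}-H_n$. At a time $t\ge a_n$, packet $n$ is in service with probability $u_n-u_{n-1}>0$. Hence $u_n'=u_{n-1}-u_n$, that is,
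$$H_n'(t)=h(\ell_n(t)).$$
For $c\ge0$, let $t_n(c)\ge a_n$ be the time at which $H_n=c$. Define
$$M_n(c)=\ell_n(t_n(c)),\qquad e_n(c)=c+M_n(c)=H_{n-1}(t_n(c)).$$
These functions are continuously differentiable, and
$$t_n(c)-a_n=\int_0^c\frac{db}{h(M_n(b))},\qquad e_n'(c)=\frac{h(M_{n-1}(e_n(c)))}{h(M_n(c))}.\tag{3}$$

**Lemma 1.** *$M_n(c)\to m_0$ as $c\to\infty$.*

*Proof.* Let $\Pi$ be the Poisson process of potential service completions. Packet $n$ finds
$$Q_n=\sup_{k\ge0}\{k-\Pi(a_{n-k},a_n]\}$$
packets ahead of it. The walk inside the supremum rises by at most one per step. Let $R_{n,n'}$ be the probability that it first reaches level 1 at an index $k$ with $n-k\equiv n'\pmod P$.

Every $k\ge1$ has positive probability of being that index, so $R$ is a positive $P\times P$ matrix. The strong Markov property gives $\Pr(Q_n\ge k)=(R^k\mathbf1)_n$. Since $Q_n$ is finite, the Perron root $s$ of $R$ lies in $(0,1)$.

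Conditioning on $\Pi(a_n,a_n+y]$ gives
$$u_n(a_n+y)=(e^{y(R-I)}\mathbf1)_n,\qquad u_{n-1}(a_n+y)=(Re^{y(R-I)}\mathbf1)_n.$$
By the Perron–Frobenius theorem, $u_{n-1}(t)/u_n(t)\to s$ and $u_n(t+PT)/u_n(t)\to e^{-(1-s)PT}$. As $u_n(t+PT)=u_{n-P}(t)$, we obtain $s=e^{-(1-s)T}$. Thus $s=1-\theta=e^{-m_0}$. ∎

### B. An auxiliary function

We next study a function used in both parts of the proof. Fix $m>0$, and abbreviate $h=h(m)$ and $\alpha=\alpha(m)$. Let $W_m(z)=0$ for $z<0$, and
$$W_m(z)=1+\alpha\int_{z-m}^zW_m(t)\,dt\qquad(z\ge0).$$
With independent uniform variables $U_i$ on $[0,1]$, the solution is the Pollaczek–Khinchine series
$$W_m(z)=\sum_{k\ge0}(\alpha m)^k\Pr\big(m(U_1+\dots+U_k)\le z\big).$$
Since $\alpha m<1$, it is bounded, nondecreasing in $z$, and jointly continuous in $(z,m)$ for $z\ge0$. Define
$$\Lambda(c,m)=h(m)\,W_m(c-m).$$

**Lemma 2.** *$\Lambda(c,m)$ is nonincreasing in $m$.*

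*Proof.* Write $W=W_m$, $\xi(z)=1-e^{-z}$ and $v=(W-1)/\xi$. We first show that $v'\ge0$ and $v\ge\alpha$.

On $(0,m]$ we have $v(z)=(e^{\alpha z}-1)/(1-e^{-z})$, which increases from $\alpha$. For $z>m$, both $W-1$ and $\xi$ solve $f'(z)=\alpha(f(z)-f(z-m))$. Therefore
$$\xi(z)v'(z)=\alpha\,\xi(z-m)\int_{z-m}^zv'(t)\,dt.$$
This Volterra equation for $v'$ has a bounded nonnegative kernel and nonnegative initial data, so $v'\ge0$ by Picard iteration.

The Laplace transform of $W$ is $\hat W=1/\psi$, where $\psi(s)=s-\alpha+\alpha e^{-sm}$. Using $\alpha'=-\alpha(1+\alpha)$ and $1/h=1+\alpha$, we get
$$\partial_m\psi=s(s+1)-(1+\alpha+s)\psi,\qquad \psi(s+1)=e^{-m}\psi(s)+(s+1)h.\tag{4}$$
The transform of $\Lambda(\cdot,m)$ is $\hat\Lambda=he^{-sm}\hat W$. The first identity in (4) gives
$$-\partial_m\hat\Lambda=he^{-sm}\big[s(s+1)\hat W^2-(1+2\alpha)\hat W\big].$$
The second gives $(s+1)h\,\hat W(s)\hat W(s+1)=\hat W(s)-e^{-m}\hat W(s+1)$. The bracket therefore equals $\hat q+s\hat W\hat p$, where
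$$\hat q=\frac{s\hat W(s)-e^{-m}(s+2)\hat W(s+1)}h,\qquad \hat p=(s+1)\hat W(s)+\frac{1-(s+1)(s+2)\hat W(s+1)}s.$$

We invert these transforms and substitute $W=1+v\xi$. Then $\hat q$ is the transform of a unit atom at zero plus the density
$$\frac{W'-e^{-m-z}(W'+W)}h=\frac{(1-e^{-m-z})\,\xi v'}h+e^{-z}(v-\alpha)\ge0,$$
and $\hat p$ is the transform of
$$\xi W'+(2\xi-1)W+1-2\int_0^ze^{-t}W\,dt=\xi^2v'+\int_0^z\xi^2v'\,dt\ge0.$$
Finally, $s\hat W$ is the transform of the nonnegative measure $dW$. Thus $-\partial_m\hat\Lambda$ is the transform of a nonnegative measure.

Integrating in $m$ and using uniqueness of Laplace transforms, we get $\Lambda(\cdot,m)\ge\Lambda(\cdot,m')$ almost everywhere for $m<m'$. Right continuity extends this to every $c$. ∎

### C. Comparison with equal spacing

Call a continuous function $J:[0,\infty)\times(0,\infty)\to[0,\infty)$ *admissible* if:

- $J(c,m)$ is nonincreasing in $m$, and takes a constant value $J_0(c)$ for $m\ge c$;
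- $J(\cdot,m)$ is bounded and Lipschitz, uniformly for $m$ in compact sets.

With $\partial_1$ denoting the derivative in the first argument, put
$$\mathcal DJ(c,m)=\frac{\partial_1J(c+m,m)-\alpha(m)\,[J(c+m,m)-J(c,m)]}{h(m)},$$
$$b_n=\int_{a_{n-1}}^{a_n}J_0(H_{n-1}(t))\,dt,\qquad b_*=\int_0^TJ_0(\theta t)\,dt.$$

**Lemma 3.** *For every admissible $J$,*
$$\limsup_{C\to\infty}\Big\langle b_n+\int_0^C\!\!\int_{m_0}^{M_n(c)}\mathcal DJ(c,m)\,dm\,dc\Big\rangle\le b_*.$$

*Proof.* Define
$$w(c,m)=J_0(c)+\int_m^\infty J(c,s)\frac{\alpha(s)}{h(s)}\,ds,\qquad V(c,m)=w(c,m)-\frac{J(c,m)}{h(m)}.$$
Since $(1/h)'=-\alpha/h$, we have $J_0(c)\le h(m)w(c,m)\le J(c,m)$, with equality for $m\ge c$. In particular, $V(c,c)=0$. Monotonicity of $J$ also gives, for all $m,m'>0$,
$$w(c,m')\ge V(c,m)+\frac{J(c,m)}{h(m')}.\tag{5}$$

Let
$$G_n(c)=\int_{m_0}^{M_n(c)}V(c+s,s)\,ds,$$
$$\Gamma(c,m)=w(c+m,m)-w(c,m)-\int_{m_0}^m\partial_1V(c+s,s)\,ds.$$
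The functions $w$ and $G_n$ are locally Lipschitz, and $G_n(0)=0$. Direct differentiation gives $\partial_m\Gamma=\mathcal DJ$ almost everywhere, and
$$G_n'=V(e_n,M_n)(e_n'-1)+\int_{m_0}^{M_n}\partial_1V(c+s,s)\,ds.$$

Write $\omega_n(c)=w(c,M_n(c))$. Apply (5) at the point $e_n(c)$, with $m=M_n(c)$ and $m'=M_{n-1}(e_n(c))$, and multiply by $e_n'$. By (3),
$$V(e_n,M_n)(e_n'-1)\le\omega_{n-1}(e_n)e_n'-w(e_n,M_n).$$
Hence, for almost every $c$,
$$G_n'(c)+\Gamma(c,M_n(c))\le\omega_{n-1}(e_n(c))\,e_n'(c)-\omega_n(c).\tag{6}$$
A change of variable also gives
$$b_n=\int_0^{e_n(0)}\frac{J_0(c)}{h(M_{n-1}(c))}\,dc\le\int_0^{e_n(0)}\omega_{n-1}(c)\,dc.$$

Integrate (6) over $[0,C]$, add this inequality, and average over $n$. The integrals of $\omega$ over $[0,C]$ cancel, leaving
$$\Big\langle b_n+\int_0^C\Gamma(c,M_n(c))\,dc\Big\rangle\le\Big\langle\int_C^{C+M_n(C)}\omega_{n-1}(c)\,dc-G_n(C)\Big\rangle.$$
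On the other hand, $w(c,m_0)=J_0(c)/\theta$ for $c\le m_0$, so
$$b_*+\int_0^C\Gamma(c,m_0)\,dc=\int_C^{C+m_0}w(c,m_0)\,dc.$$
Near $m_0$, the functions $w$, $\partial_mw$ and $V$ are bounded uniformly in $c$. By Lemma 1, the two right-hand sides differ by $o(1)$. Subtracting proves the claim. ∎

To use the lemma, we must invert $\mathcal D$. For a function $\varphi$ bounded in its first argument, set
$$J^\varphi(c,m)=\int_0^\infty\Lambda(c-b,m)\,\varphi(b,m)\,db.\tag{7}$$
Since $W_m(0)=1$ and $W_m'(z)=\alpha(W_m(z)-W_m(z-m))$, this solves the linear delay equation $\mathcal DJ=\varphi$. It is the unique locally Lipschitz solution that vanishes for $c\le m$. For each choice of $\varphi$ below, continuity of $J^\varphi$ follows by dominated convergence. It is bounded and Lipschitz in $c$ because $\varphi(\cdot,m)$ has compact support and $\Lambda(\cdot,m)$ is bounded and monotone.

### D. Latency

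Take $\varphi(c,m)=\alpha(m)\mathbf 1\{c<yh(m)\}$. Then
$$J^\varphi(c,m)=e^{-m}\int_0^y\Lambda(c-sh(m),m)\,ds.$$
By Lemma 2, this is admissible, with $J_0=0$. Since $(\ln h)'=\alpha$, Lemma 3 gives
$$\Big\langle\int_0^\infty\ln^+\frac{yh(M_n(c))}c\,dc\Big\rangle\le\int_0^\infty\ln^+\frac{y\theta}c\,dc=\theta y.$$

Now let $C=H_n(a_n+y)$, so that $\int_0^Cdc/h(M_n(c))=y$ by (3). Using $\ln z\ge1-1/z$, we get
$$\int_0^C\ln\frac{yh(M_n(c))}c\,dc\ge\int_0^C\Big(\ln\frac Cc+1-\frac C{yh(M_n(c))}\Big)dc=C.$$
Therefore $\langle H_n(a_n+y)\rangle\le\theta y$, which is (1) for repeating patterns.

### E. Age

Here we assume $x\ge T$. Shifting an index shows that the left side of (2) is $\langle Y_n\rangle/T$, where
$$Y_n=\int_{a_n}^{a_n+x}\ell_{n+1}(t)\,dt=\int_{-\infty}^{a_n+x}(H_n-H_{n+1})\,dt.$$
Let $\chi(c)=-\ln(1-c/x)$ for $c<x$, and $\chi(c)=\infty$ otherwise. For $c\le m_0$ we have $c/h(c)\le T\le x$, and hence $\chi(c)\le c$. Put
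$$\zeta(c,m)=(\min(c,m)-\chi(c))^+.$$
Since $\ell_{n+1}\le H_n$,
$$Y_n\le\int_{a_n}^{a_n+x}\chi(H_n)\,dt+\int_{a_n}^\infty\zeta(H_n,\ell_{n+1})\,dt.\tag{8}$$

We write $\chi(H)=\int_0^\infty\mathbf1\{H>xh(s)\}\,ds$ and use (3). The first integral in (8) becomes
$$\int_0^\infty\Big[\int_0^{xh(s)}\Big(\frac1{h(s)}-\frac1{h(M_n(c))}\Big)dc\Big]^+ds\le\int_0^\infty F(c,M_n(c))\,dc,\tag{9}$$
where we have moved the positive part inside and set
$$F(c,m)=\int_0^m\mathbf1\{c<xh(s)\}\Big(\frac1{h(s)}-\frac1{h(m)}\Big)ds.$$

We split the second integral in (8) at $a_{n+1}$. Before that time, $\ell_{n+1}=H_n$. After it, we change variable to $c=H_{n+1}(t)$. With $J_0(c)=\zeta(c,c)$, averaging gives
$$\langle Y_n\rangle\le\Big\langle b_n+\int_0^\infty f(c,M_n(c))\,dc\Big\rangle,\qquad f(c,m)=F(c,m)+\frac{\zeta(c+m,m)}{h(m)}.\tag{10}$$

For equally spaced arrivals, $M_n\equiv m_0$ and $\ell_{n+1}(a_n+s)=\min(\theta s,m_0)$. The latter is at least $\chi(\theta s)$ exactly when $s\le x$, so (8) and (9) are equalities. Thus
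$$b_*+\int_0^\infty f(c,m_0)\,dc=T\theta\,(x-T/2).\tag{11}$$

It remains to compare (10) with (11). Differentiation gives, almost everywhere,
$$\partial_mf=\mathcal D\zeta+\frac{\mathbf1\{c+m<xh\}}h+\frac\alpha h\big[(m-\chi(c))^+-\zeta(c,m)\big].$$
The bracket is at most $(m-c)^+$, with equality when $m\le m_0$. Apply (7) to $\varphi_1=\mathbf1\{c+m<xh\}/h$ and $\varphi_2=\alpha(m-c)^+/h$ to obtain
$$J_1=\int_0^{(x-m/h)^+}\Lambda(c-sh,m)\,ds,\qquad J_2=\Big(\frac{m/2}{\sinh(m/2)}\Big)^2\int_0^1(1-s)\Lambda(c-sm,m)\,ds.$$
Then $J=\zeta+J_1+J_2$ satisfies $\partial_mf\le\mathcal DJ$, with equality for $m\le m_0$. Consequently, for all $m>0$,
$$f(c,m)-f(c,m_0)\le\int_{m_0}^m\mathcal DJ(c,s)\,ds.\tag{12}$$

We check that $J$ is admissible. It has the required regularity and equals $\zeta(c,c)$ for $m\ge c$. By Lemma 2, $J_1$ and $J_2$ are nonincreasing in $m$. The function $\zeta(c,\cdot)$ varies only on $\chi(c)\le m\le c$, that is, where $m\le c\le xh$.

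In that range, only $b\le c-m\le xh-m$ contributes to (7), and for almost every such $b$,
$$\varphi_1(b,m)+\varphi_2(b,m)=\frac{1-\alpha\min(b,m)}h+\frac{\alpha m}h.$$
The first term is $\mathcal D$ applied to the function $(c-m)^+$. In this range, therefore,
$$J(c,m)=c-\chi(c)+\frac{\alpha m}h\int_0^c\Lambda(b,m)\,db.$$
This is nonincreasing in $m$, because $\alpha m/h=m/(4\sinh^2(m/2))$ is decreasing. So $J$ is admissible. Lemma 3 and (10)–(12) now prove (2) for repeating patterns with $x\ge T$.

### F. Arbitrary arrival sequences

Return to a sequence with $a_n/n\to T>1$, and fix $\delta>0$. For large $N$, we have $|a_n-nT|\le\delta N$ for all $n\le N$. Repeat the first $N$ arrivals with period $N(T+3\delta)$.

In this repeating system, the $k$-th packet before packet 1 precedes it by at least $kT+\delta N$. Packet 1 therefore waits with probability at most
$$\epsilon_N=\Pr\Big(\sup_k\,(X_1+\dots+X_k-kT)>\delta N\Big)\longrightarrow0,$$
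where the $X_i$ are independent unit exponentials. If it does not wait, common service times give packets $1,\dots,N$ the same departures in both systems.

For $t\le a_n+y$, we have $\Pr(D_n>t)\ge e^{-y}$. Hence $H_n(t)$ exceeds its counterpart in the repeating system by at most $e^y\epsilon_N$. Letting $N\to\infty$ and then $\delta\to0$ proves (1) for $T>1$. The same argument, with $x$ in place of $y$, proves (2) for $x>T>1$.

If $T\le1$, multiply all arrival times by $\beta>1/T$. This lengthens every gap, so it increases no latency. Letting $\beta T\downarrow1$ proves (1). Finally,
$$\int_{a_{n-1}}^{a_n}H_n(s+x)\,ds\le\int_0^xH_n(a_n+y)\,dy.$$
By (1) and the reverse Fatou lemma, the left side of (2) is at most $\theta x^2/(2T)$. This covers the remaining cases, $x\le T$ and $T\le1$, and completes the proof of Theorem 1. ∎

## V. Analysis: Multipath transmission

### A. Latency with arbitrary replication

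**Theorem 2.** *Suppose that one packet decodes a frame. For every scheme and every $y>0$,*
$$P_{\rm lat}(y)\ge\exp\Big(-\tau y\sum_j(1-\varepsilon_j)\mu_j^2\Phi(\rho_j)\Big)\ge\exp\Big(-\kappa\tau y\sum_j(1-\varepsilon_j)\mu_j^2\Big).\tag{13}$$
*For error-free paths and a given $\tau$, the following hold.*

*(a) If $1/(\mu_j\tau)\le\rho^*$ for all $j$, replication minimizes $P_{\rm lat}(y)$ for every $y$ among all schemes.*

*(b) If $\mu_j=\mu$ and $\rho^*\le1/(K\mu\tau)<1$, alternation minimizes $P_{\rm lat}(y)$ for every $y$ among stable schemes that drop no frames.*

*(c) If $K=2$, $\mu_j=\mu$ and $\rho^*/2<1/(2\mu\tau)<\rho^*$, every latency percentile of every scheme is at least $0.83$ times that of the better of alternation and replication.*

*Proof.* Let $H_{ij}$ be the cumulative hazard, at time $g_i+y$, of the packet of frame $i$ on path $j$. By independence and convexity of the exponential,
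$$\Pr(T_i>y)=\prod_{j\in S_i}\big(\varepsilon_j+(1-\varepsilon_j)e^{-H_{ij}}\big)\ge\exp\Big(-\sum_{j\in S_i}(1-\varepsilon_j)H_{ij}\Big).$$
Path $j$ carries $\lambda_j\tau N+o(N)$ of the first $N$ frames. Jensen's inequality over $i$, followed by (1), gives (13). Paths with $\lambda_j=0$ contribute nothing, since $H_{ij}\le\mu_jy$.

In (a), we have $\rho_j\le1/(\mu_j\tau)$, and $\Phi$ increases up to $\rho^*$. The decay rate in (13) is thus at most $\sum_j\mu_j\theta(1/(\mu_j\tau))$. This is the rate of the exponential latency of replication.

In (b), the mean load is at least $\rho=1/(K\mu\tau)$. Since $\Phi$ is concave on $[0,1]$ and decreases beyond $\rho^*$, the rate is at most $\tau\mu^2K\Phi(\rho)=\mu\theta(\rho)$. This is the rate of alternation.

In (c), put $\rho=1/(2\mu\tau)$. Alternation, replication and the last bound in (13) have rates equal to $2\tau\mu^2$ times $\Phi(\rho)$, $\Phi(2\rho)$ and $\kappa$, respectively. Treating $\rho\ge3/8$ and $\rho\le3/8$ separately gives
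$$\max\{\Phi(\rho),\Phi(2\rho)\}\ge\min\{\Phi(3/8),\Phi(3/4)\}>0.34>0.83\kappa,$$
because $\theta(3/8)>0.91$ and $\theta(3/4)>0.454$. ∎

The constant $\kappa$ is sharp, since replication at load $\rho^*$ attains (13) on error-free paths.

The threshold in (a) is also sharp. On identical error-free paths with $\rho=1/(\mu\tau)>\rho^*$, choose generation times that include an equally spaced subsequence of rate $\mu\rho^*$. Replicate those frames and drop the others. The fraction delivered within $y$ then has slope $K\mu\kappa/\rho$ at $y=0$, which exceeds the slope $K\mu\Phi(\rho)/\rho$ of full replication.

### B. Latency with a fixed code

Now suppose that each frame is sent on exactly $r$ paths, and that any $k$ of its packets decode it. Split transmission and the high-quality coded frames of [1] have $k=r=2$. Define
$$B(z)=\Pr\big(\mathrm{Bin}(r,1-e^{-z})\ge k\big).$$

**Theorem 3.** *Let the paths have a common rate $\mu$ and erasure probability $\varepsilon$. Put $\rho=r/(K\mu\tau)<1$ and, for $y>0$,*
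$$z=-\ln\big(\varepsilon+(1-\varepsilon)e^{-\mu\theta(\rho)y}\big).$$
*If $B(z)\ge zB'(z)$, every stable scheme of this type has $P_{\rm lat}(y)\ge1-B(z)$. When $r$ divides $K$, equality is attained by sending periodic frames cyclically to disjoint groups of $r$ paths.*

The condition always holds for $k=1$. For $k=r=2$, it reads $e^z\ge1+2z$, and holds whenever $B(z)\ge0.52$.

*Proof.* Write the failure probability of each packet as $e^{-z_{ij}}=\varepsilon+(1-\varepsilon)e^{-H_{ij}}$. Let $z_i$ be the mean of $z_{ij}$ over $j\in S_i$.

Replacing two of the $z_{ij}$ by their mean preserves the probability that both packets fail, and does not decrease the probability that both succeed. Repeating this operation and passing to the limit gives $\Pr(T_i\le y)\le B(z_i)$.

By (1) and the concavity of $\Phi$, the mean of $H_{ij}$ over all packets has upper limit at most $\mu\theta(\rho)y$. Since $z_{ij}$ is concave and increasing in $H_{ij}$, the mean of $z_i$ has upper limit at most $z$.

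The derivative $B'(t)$ is proportional to $(1-e^{-t})^{k-1}e^{-(r-k+1)t}$. Thus $B$ is strictly convex on an initial interval, empty if $k=1$, and concave afterwards. As $B(0)=0$, the hypothesis places $z$ in the concave part and gives the tangent at $z$ a nonnegative intercept. This tangent therefore dominates $B$ on $[0,\infty)$. Averaging it at the points $z_i$ proves the bound. In the cyclic scheme the paths are independent $D/M/1$ queues, which gives equality. ∎

### C. Age of Information

**Theorem 4.** *Suppose that one packet decodes a frame.*

*(a) Every scheme satisfies $P_{\rm age}(x)\ge\exp\big(-\sum_j\gamma(\rho_j,\mu_jx)\big)$. If $\mu_jx\ge1/\rho^*$ for all $j$, then, whatever the frame rate,*
$$P_{\rm age}(x)\ge\prod_j\sqrt{2e\mu_jx}\;e^{-\mu_jx}.\tag{14}$$

*(b) Let the paths be error-free with a common rate $\mu$, let $g_i=i\tau$, and put $\rho=1/(K\mu\tau)<1$ and $\sigma=1-\theta(\rho)$. Every stable scheme that sends each frame exactly once satisfies*
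$$P_{\rm peak}(x)\ge P^{\rm alt}_{\rm peak}(x+\sigma\tau/2),\qquad P_{\rm age}(x)\ge P^{\rm alt}_{\rm age}(x+\sigma\tau/2),$$
*where the superscript denotes alternation. The shift is at most $1/(2K\mu)$. For $P_{\rm peak}$, it can be omitted when $x\le(K+1)\tau$.*

*Proof.* Erasures only increase the age, so we may remove them. For almost every $s$, the event $A(s+x)>x$ means that, on every path, the first packet after $s$ has not departed by $s+x$. Its probability is $\exp(-\sum_jH_{j,n_j(s)}(s+x))$. Jensen's inequality and (2) give the first claim, with paths of rate $\lambda_j=0$ again contributing nothing.

For $x\ge1/\rho^*$, the first branch of $\gamma(\cdot,x)$ is increasing. Hence
$$\gamma(\rho,x)\le\max_{m\ge0}\{xh(m)-m/2\}=x-\tfrac12(1+\ln2x),$$
which proves (14).

For (b), write $\theta=\theta(\rho)$ and $\Pr(\Delta_i>x)=e^{-Z_i(x)}$, where
$$Z_i(x)=\sum_jH_{j,n_j(g_i)}(g_i+x).$$
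Alternation in steady state has $Z^{\rm alt}(x)=\mu\theta\sum_{l=1}^K(x-l\tau)^+$ for every frame. By Jensen's inequality, it suffices to bound $\bar Z(x)=\limsup_N N^{-1}\sum_{i\le N}Z_i(x)$.

If $x\le(K+1)\tau$, a packet arriving at $a_n$ contributes at most $\sum_{l=1}^KH_n(a_n+x-l\tau)$ to $\sum_iZ_i(x)$. Then (1) and the concavity of $\Phi$ give $\bar Z(x)\le Z^{\rm alt}(x)$.

Otherwise, put $x'=x-\theta\tau\ge K\tau$. The slope of $Z_i$ lies in $[0,K\mu]$, so
$$Z_i(x)\le\frac1\tau\int_0^\tau Z_i(x'+u)\,du+\frac{K\mu\theta^2\tau}2.$$
The average over $i$ of the first term is the time average in (2) at $x'$, summed over paths. By the concavity of $\gamma$,
$$\bar Z(x)\le K\mu\theta\Big(x'-\frac{K\tau}2\Big)+\frac{K\mu\theta^2\tau}2=Z^{\rm alt}\Big(x+\frac{\sigma\tau}2\Big).$$

The bound for the AoI follows from $P_{\rm age}(x)\ge\tau^{-1}\int_0^\tau P_{\rm peak}(x+u)\,du$. This holds by Fatou's lemma and is an equality for alternation. Finally, with $m=\theta/\rho$, we have $K\mu\sigma\tau=m/(e^m-1)\le1$. ∎

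## VI. Numerical results

### A. System time

The table gives the 99th percentile of latency for whole frames on two error-free paths with $\mu=1$, at the frame periods used in [1]. All entries are evaluated from the formulas above.

| $\tau$ | Alternation | Replication | Best possible |
|---|---|---|---|
| 0.75 | 7.90 | unstable | 7.90 if stable with no drops, and at least 7.53 in general |
| 1.5 | 4.90 | 3.95 | at least 3.76 |
| 2 | 4.70 | 2.89 | 2.89 |
| 4 | 4.61 | 2.35 | 2.35 |

At three of the four operating points, no stable whole-frame scheme that sends every frame improves on those of [1]. At the fourth, the gain is below 5%. For the coded scheme with coding rate $\eta$, the packet service rate is $2\eta$. By Theorem 2(a), sending a descriptor on both paths is optimal for the low-quality latency, at that descriptor size, whenever $2\eta\tau\ge1/\rho^*$.

### B. Age of Information

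In the same whole-frame system, alternation with $\tau=1.12$ has a 99th AoI percentile of $3.91$. At $x=3.81$, the right side of (14) still exceeds $0.01$. No choice of frame rate, generation times, routing or replication can therefore reduce this percentile by as much as 3%.

## VII. Conclusions and future work

We have shown that equal spacing maximizes the average cumulative hazard of an exponential FCFS queue, at every deadline. Since this quantity adds across independent paths, it limits what feedback-free redundancy can achieve at a fixed packet size. For whole frames on two identical error-free paths, the schemes of [1] are exactly optimal for latency under the conditions of Theorem 2(a) and (b), and within 17% of optimal between them.

We have not determined the optimal scheme in that intermediate range, or whether the shift in Theorem 4(b) can always be removed. Our bounds also do not cover the peak age counted only over displayed frames, packet sizes that vary between frames, or non-exponential service.
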